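# Confidence-Weighted Learning of Halfspaces: Sharp Mistake Bounds, Critical Confidence and Cycling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-weighted (CW) learning maintains a Gaussian distribution over linear classifiers. After each example it makes the smallest change, in Kullback–Leibler divergence, that classifies the example correctly by $\phi$ standard deviations. The method was designed for separable data, but its published mistake bound depends on the iterates of the algorithm. It therefore leaves open whether CW makes finitely many mistakes when the data have a margin.

We settle this question. For dimension $d\ge3$, margin $\gamma$ and $\phi\le2$, put $N=\frac{d}{\phi^2}\log(1+\frac{\phi^2}{d\gamma^2})$. The worst-case number of mistakes is of order $N$ when $\phi^4N$ is below an absolute constant, and it is *infinite* when $\phi^4N$ is above another. For large dimension and small margin we locate the transition exactly, at $\phi\sim2/\sqrt{d\log(1/\gamma)}$. Just below it, CW makes $\Theta(d^2\log^2(1/\gamma))$ mistakes, exponentially fewer than the perceptron in its dependence on the margin.

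Failure does not require infinitely many distinct examples. For every $\phi>0$ we construct a finite separable training list in $\mathbb R^3$ on which CW errs in every epoch. Finally, we give a rule for lowering $\phi$ during the run that guarantees $O(d^2\log^2(3/\gamma))$ mistakes without knowledge of the margin.

**Keywords.** Online learning, mistake bound, confidence-weighted learning, Gaussian approximation, affine invariance.

## 1. Introduction

### 1.1. Context

We study online learning of homogeneous halfspaces. Multiplying each feature vector by its label and normalizing, we represent the data by unit vectors $x_1,x_2,\ldots\in\mathbb R^d$. They have *margin* $\gamma\in(0,1]$ if some unit vector $w$ satisfies $w\cdot x_t\ge\gamma$ for all $t$. A learner holding the weight vector $\mu_{t-1}$ makes a *mistake* in round $t$ if $\mu_{t-1}\cdot x_t\le0$.

The exact CW algorithm of Crammer, Dredze and Pereira [2, 3] starts from $\mu_0=0$, $\Sigma_0=I$ and sets
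$$
(\mu_t,\Sigma_t)=\operatorname*{arg\,min}_{\mu,\Sigma}\ \mathrm{KL}\big[\mathcal N(\mu,\Sigma)\,\Vert\,\mathcal N(\mu_{t-1},\Sigma_{t-1})\big]
\quad\text{subject to}\quad \mu\cdot x_t\ge\phi\sqrt{x_t^\top\Sigma x_t}. \tag{1.1}
$$
The constraint requires a classifier drawn from the new Gaussian to be correct on $x_t$ with probability at least $\Phi(\phi)$, where $\Phi$ is the normal distribution function. The update has a closed form, costs $O(d^2)$ operations, and does not depend on the length of $x_t$.

Let $M(d,\gamma,\phi)$ be the supremum of the number of mistakes of (1.1) over all sequences in $\mathbb R^d$ with margin $\gamma$. The corresponding quantity for the perceptron is at most $\gamma^{-2}$ [11]. Our aim is to decide when $M(d,\gamma,\phi)$ is finite, and to determine its size.

### 1.2. Literature Review

#### 1.2.1. Confidence-Weighted Learning

CW was introduced in [6] with a linearized constraint, and the exact form (1.1) followed in [2]. The mistake bound in [2, 3] compares the algorithm with a Gaussian $\mathcal N(\mu^*,\Sigma^*)$ that must satisfy conditions involving the iterates. It also contains the squared norm of $\mu^*$ under the final precision matrix. It is thus an a posteriori bound, and it may grow without limit during a run. We know of no earlier bound on $M(d,\gamma,\phi)$, and of no earlier example in which it is infinite.

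Later work modified the update, mainly to accommodate noise. Examples are adaptive regularization of weights [4], its variants [13], and soft CW [15]. The analyses in [4, 13] resemble that of the second-order perceptron [1], and give bounds polynomial in $1/\gamma$ on separable data.

#### 1.2.2. Gaussian Approximations of the Posterior

Predicting with the mean of the exact posterior over consistent halfspaces gives $O(d\log(2/\gamma))$ mistakes, because every mistake removes a constant fraction of the posterior mass; see [8]. Assumed density filtering [10, 12] avoids integration over the posterior by replacing it, after each example, with the Gaussian that has the same first two moments. Our lower bound also applies to this method.

#### 1.2.3. Cutting Planes and Rescaling

Cutting-plane methods give mistake bounds logarithmic in $1/\gamma$. For instance, the ellipsoid method gives $O(d^2\log(2/\gamma))$ [9, 16]. Rank-one changes of metric go back to Shor's space dilation [14], and they underlie rescaled perceptron algorithms [5, 7]. Our upper bounds use the comparison of a determinant with a trace that is standard in this literature. The ellipsoid method, however, expands in some directions so as to retain every solution, while the CW covariance only shrinks. This difference is what allows CW to fail.

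### 1.3. Our Contributions

- We determine $M(d,\gamma,\phi)$ up to absolute constants when $\phi^4N$ is small, and show that it is infinite when $\phi^4N$ is large (Theorem 3.1).
- We find the exact asymptotic location of the transition, and the leading constant of the mistake bound below it (Theorem 3.3).
- We deduce that assumed density filtering has no finite mistake bound, even at a constant margin (Proposition 3.4).
- We show that, for every $\phi>0$, CW can cycle forever on a finite separable training list in dimension three (Theorem 4.1).
- We give a parameter-free choice of confidences with a mistake bound polylogarithmic in $1/\gamma$ (Theorem 5.1).

### 1.4. Organization

Section 2 uses invariance under linear changes of variables to reduce the update to scalar recursions. Section 3 states the mistake bounds, Section 4 treats finite training lists, and Section 5 treats variable confidence. Section 6 concludes. The proofs are in four appendices.

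## 2. The Confidence-Weighted Update

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the sum of the singular values. A prime denotes a value after one update.

### 2.1. Whitened Coordinates

Represent the state $(\mu,\Sigma)$ by a pair $(L,m)$ with $L^\top L=\Sigma^{-1}$ and $m=L\mu$. For orthogonal $O$, the pair $(OL,Om)$ represents the same state. An example $x$ has *whitened direction* and *score*
$$
e=\frac{L^{-\top}x}{|L^{-\top}x|},\qquad z=m\cdot e=\frac{\mu\cdot x}{\sqrt{x^\top\Sigma x}}.
$$
Any unit vector $e$ arises in this way, from $x=L^\top e/|L^\top e|$.

If $z\ge\phi$, the state does not change and we call the example *passive*. If $z<\phi$, define $s\in(0,1)$ and $a,p>0$ by
$$
z=\frac{(1+\phi^2)s-s^{-1}}{\phi},\qquad a=\phi s-z=\frac{s^{-1}-s}{\phi},\qquad p=s^{-2}-1=\frac{\phi a}{s}. \tag{2.1}
$$
The map $z\mapsto p$ is a decreasing analytic bijection from $(-\infty,\phi)$ onto $(0,\infty)$, with $p=\phi^2$ at $z=0$. Thus mistakes are exactly the rounds with $p\ge\phi^2$. For passive examples we set $s=1$ and $a=p=0$.

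**Lemma 2.1.** *If $z<\phi$, the update (1.1) is*
$$
\mu'=L^{-1}(m+ae),\qquad (\Sigma')^{-1}=L^\top(I+p\,ee^\top)L .
$$
*The new state is represented by*
$$
L'=\big(I+(s^{-1}-1)ee^\top\big)L,\qquad m'=m+(\phi-z)e. \tag{2.2}
$$

This is the closed form of [2] in our notation.

### 2.2. Scalar Dynamics

Fix a unit vector $w$ and define
$$
\Lambda=\log\det\Sigma^{-1},\quad R=|m|,\quad W=|Lw|,\quad u=Lw/W,\quad \beta=m\cdot u,\quad y=u\cdot e .
$$
Initially $\Lambda=R=\beta=0$ and $W=1$. The margin of an example is
$$
w\cdot x=Wy/|L^\top e|. \tag{2.3}
$$

**Lemma 2.2.** *If $z<\phi$, then $\Lambda'=\Lambda+\log(1+p)$, and*
$$
R'^2-R^2=\phi^2-z^2=(2+\phi^2)(1-s^2)-a^2, \tag{2.4}
$$
$$
W'=W\sqrt{1+py^2},\qquad \beta'=\frac{\beta+(1+\phi^2)ay}{\sqrt{1+py^2}}. \tag{2.5}
$$

Both lemmas are proved in Appendix A.

## 3. Mistake Bounds

### 3.1. Finite and Infinite Regimes

We consider $\phi\le2$, which covers confidence levels up to $97.7\%$.

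**Theorem 3.1.** *Let $d\ge3$, $\gamma\in(0,1]$ and $\phi\in(0,2]$, and put*
$$
N=\frac{d}{\phi^2}\log\Big(1+\frac{\phi^2}{d\gamma^2}\Big).
$$

1. *If $\phi^4N\le1/4000$, then $N/6000\le M(d,\gamma,\phi)\le375N$.*
2. *If $\phi^4N\ge4\cdot10^5$, there is an infinite sequence with margin $\gamma$ on which CW makes a mistake in every round.*

The upper bound is proved in Appendix B.2 and the lower bounds in Appendix C.3. We have not optimized the constants.

*Remark 3.2.* We always have $N\le\gamma^{-2}$, so in the first regime CW is never worse than the perceptron bound by more than a constant factor. When $d\ge\phi^2/\gamma^2$, we have $N\asymp\gamma^{-2}$ and the transition occurs at $\phi\asymp\sqrt\gamma$. For fixed $d$ and $\phi$, every sufficiently small margin lies in the second regime.

The mechanism can be read from (2.2). An example with score zero turns $m$ toward $u$ by an angle of about $\phi/R$. It also stretches the coordinates, which can turn $u$ away from $m$ by an angle of order $\phi^2$. Since $R$ grows with each such update, the second effect can win once $R$ is of order $1/\phi$. ◊

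### 3.2. The Critical Confidence

**Theorem 3.3.** *Fix $\kappa>0$. Let $d\to\infty$ and $\gamma\to0$ with $\log d=o(\log(1/\gamma))$, and set*
$$
\phi^2=\frac{\kappa}{d\log(1/\gamma)} .
$$
*If $\kappa<4$, then*
$$
M(d,\gamma,\phi)=\Big(\frac2\kappa+o(1)\Big)d^2\log^2(1/\gamma).
$$
*If $\kappa>4$, then eventually $M(d,\gamma,\phi)=\infty$.*

Raising the confidence therefore improves the leading term of the mistake bound right up to the point where the bound ceases to exist. The proof is in Appendices B.3 and C.4.

### 3.3. Moment Matching

Assumed density filtering for noiseless halfspaces also starts from $\mathcal N(0,I)$. It conditions the current Gaussian on $\{v:v\cdot x_t>0\}$ and keeps the resulting mean and covariance.

**Proposition 3.4.** *There is an absolute constant $\gamma_0>0$ such that, for every $d\ge3$, assumed density filtering makes a mistake in every round of some infinite sequence with margin $\gamma_0$. For $d\ge19$ the margin may be taken to be $1/131$.*

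The proof is in Appendix C.5.

## 4. Cycling on a Finite Training List

The sequences in Theorem 3.1(2) contain infinitely many distinct examples, each on the current decision boundary. Neither feature is necessary for failure.

**Theorem 4.1.** *For every $\phi>0$ there are a finite list $x_1,\ldots,x_n\in\mathbb R^3$, with repetitions allowed, and a vector $w$ with $w\cdot x_i>0$ for all $i$, with the following property. If CW starts from $(0,I)$ and passes through the list repeatedly in the given order, then in every pass it meets an example with strictly negative score.*

The perceptron stops making mistakes on any such list. In our construction, each pass after the first multiplies $L$ by a scalar greater than one and leaves $m$ unchanged. In particular $w^\top\Sigma^{-1}w$ grows geometrically, so there is no conflict with the a posteriori bound of [2]. The proof is in Appendix D.

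## 5. Self-Tuned Confidence

Remark 3.2 suggests keeping $\phi R$ small. This can be done without knowing $\gamma$.

**Theorem 5.1.** *Let $d\ge1$. In round $t$, apply (1.1) with confidence*
$$
\phi_t=\frac1{\sqrt{12(1+E_{t-1})}},\qquad\text{where}\qquad E_t=\sum_{j\le t}(1-s_j^2).
$$
*On every sequence with margin $\gamma$, this algorithm makes at most $234\,d^2\log^2(3/\gamma)$ mistakes.*

The proof is in Appendix B.4.

*Remark 5.2.* The rule does not involve $d$, so it can be used with kernels. Define the information gain $G(\tau)=\sup\log\det(I+\sum_j\omega_jx_jx_j^\top)$, where the supremum is over finite families of admissible examples and weights $\omega_j\ge0$ with $\sum_j\omega_j\le\tau$. The same proof shows that, if $G(\tau)=O(\log^r\tau)$, the number of mistakes is $O(\log^{2r}(3/\gamma))$. ◊

## 6. Conclusions

### 6.1. Summary

Separability with a margin does not ensure that CW converges. The outcome is governed by $\phi^4N$. When this quantity is small, the mistake bound interpolates between the perceptron rate and a rate logarithmic in the inverse margin. When it is large, the covariance can collapse before the mean reaches a separator. Slowly lowering the confidence prevents this.

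### 6.2. Open Technical Problems

1. Outside the asymptotic regime of Theorem 3.3, we locate the transition only up to absolute constants.
2. Theorem 4.1 uses a fixed order. We do not know whether CW always converges on a finite separable set sampled at random.
3. Our results concern the exact full-covariance update. The linearized, diagonal and soft variants need separate analyses.
4. The bound of Theorem 5.1 is the square of the bound for the exact posterior mean. Can a rank-one Gaussian update achieve a bound nearly linear in $d$ and polylogarithmic in $1/\gamma$?

## Appendix A. Proofs for the Update

### A.1. Proof of Lemma 2.1

The KL divergence is invariant under the change of variables $v\mapsto Lv$. After this change the old Gaussian is $\mathcal N(m,I)$, and the constraint involves only the marginal along $e$. By the chain rule for the divergence, the minimizer leaves the conditional law of the other coordinates unchanged.

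Write the new marginal as $\mathcal N(z+a,s^2)$. We must minimize the strictly convex function $\frac12(a^2+s^2-1)-\log s$ subject to $z+a\ge\phi s$. The unconstrained minimizer $(0,1)$ is infeasible, so $a=\phi s-z$. Differentiating in $s$ gives $\phi a+s-s^{-1}=0$, which is (2.1). This proves the formulas for $\mu'$, $\Sigma'$ and $L'$. Finally,
$$
m'=L'\mu'=m+ae+(s^{-1}-1)\phi s\,e=m+(\phi-z)e. \qquad\square
$$

### A.2. Proof of Lemma 2.2

The formula for $\Lambda'$ follows by taking determinants. The update changes the component of $m$ along $e$ from $z$ to $\phi$, so $R'^2-R^2=\phi^2-z^2$. Substituting $z=\phi s-a$ and $\phi as=1-s^2$ gives the second form of (2.4).

Next, $L'w=W(u+(s^{-1}-1)ye)$, which has norm $W\sqrt{1+py^2}$. Since $m'\cdot e=\phi$,
$$
W'\beta'=m'\cdot L'w=W\big(\beta+(\phi/s-z)y\big).
$$
By (2.1), $\phi/s-z=\phi(s^{-1}-s)+a=(1+\phi^2)a$. This proves (2.5). $\square$

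## Appendix B. Proofs of the Upper Bounds

### B.1. Preliminaries

In this appendix $w$ separates the data with margin $\gamma$, so $y_t>0$. The following lemma allows the confidence to vary between rounds. Put
$$
c_t=a_tW_{t-1}y_t,\qquad C_t=\sum_{j\le t}c_j,\qquad S_t=\sum_{j\le t}\phi_jc_j,\qquad E_t=\sum_{j\le t}(1-s_j^2).
$$
Since $1-s^2\le\log s^{-2}$, we have $E_t\le\Lambda_t$.

**Lemma B.1.** *For every $t$,*
$$
W_t\le1+S_t,\qquad C_t\le R_tW_t,\qquad \Lambda_t\le2d\log\Big(1+\frac{S_t}{d\gamma}\Big).
$$

*Proof.* We have $s^{-1}-1\le s^{-1}-s=\phi a$. Hence (2.2) gives $W_t\le W_{t-1}+\phi_tc_t$, which proves the first inequality. By (2.5), $W_t\beta_t=\sum_{j\le t}(1+\phi_j^2)c_j$. Since $\beta_t\le R_t$, the second follows.

By (2.2) and (2.3),
$$
\|L_t-L_{t-1}\|_*\le\phi_ta_t|L_{t-1}^\top e_t|\le\phi_tc_t/\gamma .
$$
The singular values of $L_t$ therefore have sum at most $d+S_t/\gamma$. Their product is $e^{\Lambda_t/2}$, so the inequality of arithmetic and geometric means gives the third claim. $\square$

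For constant $\phi$, (2.4) also gives $R_t^2\le(2+\phi^2)E_t$. Moreover, the number of mistakes in the first $t$ rounds is at most $\Lambda_t/\log(1+\phi^2)$.

### B.2. Proof of the Upper Bound in Theorem 3.1

Put $v=\phi/(\gamma\sqrt d)$ and $\Gamma=\phi^2N=d\log(1+v^2)$. Since $\phi\le2$, we have $\Gamma\ge\log(1+\phi^2)\ge0.4\phi^2$.

Suppose that $\phi R_t\le1/2$. Lemma B.1 gives $S_t\le\phi R_t(1+S_t)$, so $S_t\le2\phi R_t\le2\phi\sqrt{6\Lambda_t}$. Hence $\xi=\Lambda_t/d$ satisfies
$$
\xi\le2\log(1+5v\sqrt\xi).
$$
If $v\le1$, then $\xi\le10v\sqrt\xi$, so $\xi\le100v^2$. If $v\ge1$, then $\xi\le2\log(5v)+2\sqrt\xi$, so $\xi\le4\log(5v)+4$. In both cases $\Lambda_t\le150\Gamma$. By (2.4),
$$
\phi^2R_{t+1}^2\le\phi^2(6\Lambda_t+\phi^2)\le903\,\phi^2\Gamma\le1/4 .
$$
Induction gives $\Lambda_t\le150\Gamma$ for all $t$. The number of mistakes is at most $150\Gamma/(0.4\phi^2)=375N$. $\square$

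### B.3. Proof of the Upper Bound in Theorem 3.3

Let $\kappa<4$ and fix $Q\in(2\sqrt\kappa,4)$. Since $\phi\to0$, there is a fixed $\varepsilon>0$ such that eventually $(Q+\phi^2)/4\le1-\varepsilon$. We prove by induction that
$$
\phi^2(2+\phi^2)E_t\le Q^2. \tag{B.1}
$$
Assume this at time $t$. Write $Z_j=\phi a_j$ and $b_j=\phi\beta_j$. Summing (2.4) shows that
$$
0\le b_j\le\phi R_j\le Q\quad(j\le t),\qquad \sum_{j\le t}Z_j^2\le16 .
$$

**Step 1 ($W_t$ is bounded).** Consider a non-passive round among the first $t$. The matrix $2uu^\top-I$ is orthogonal, so
$$
2\beta y-z=m^\top(2uu^\top-I)e\le R .
$$
Since $z<\phi$, this gives $by/2\le(Q+\phi^2)/4\le1-\varepsilon$. Also $s^{-1}=s+Z$, so $p=Z/s\le Z+Z^2$. Using (2.5), together with $b,Z\le4$ and $y\le1$, we obtain
$$
b'\ge(b+Zy)\big(1-\tfrac12py^2\big)\ge b+Zy\big(1-\tfrac12by\big)-5Z^2\ge b+\varepsilon Zy-5Z^2 .
$$
Summation gives $\varepsilon\sum_{j\le t}Z_jy_j\le84$. Therefore
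$$
\log W_t^2\le\sum_{j\le t}p_jy_j^2\le84/\varepsilon+16 .
$$

**Step 2 (Closing the induction).** By Lemma B.1, $S_t\le4W_t$, which is bounded by a constant depending only on $\kappa$. The same lemma gives $\Lambda_t\le(2+o(1))d\log(1/\gamma)$, uniformly in $t$. Since $E_{t+1}\le\Lambda_t+1$, the left side of (B.1) at time $t+1$ is at most $4\kappa+o(1)<Q^2$.

The bound on $\Lambda_t$ thus holds for all $t$. Dividing it by $\log(1+\phi^2)\sim\phi^2$ gives the claim. $\square$

### B.4. Proof of Theorem 5.1

Put $r_t=\sqrt{3(1+E_{t-1})}$, so that $\phi_t=1/(2r_t)<1$. By (2.4), $R_t^2\le3E_t\le r_t^2$. With $U_t=1+S_t$, Lemma B.1 gives $C_t\le r_tU_t$. Summation by parts yields
$$
S_t=\phi_tC_t+\sum_{j<t}(\phi_j-\phi_{j+1})C_j\le\frac12U_t+\frac12\sum_{j<t}\Big(1-\frac{r_j}{r_{j+1}}\Big)U_j .
$$
Thus $U_t\le2+\sum_{j<t}(1-r_j/r_{j+1})U_j$. The discrete Gronwall inequality and the bound $2-x\le1/x$ give
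$$
U_t\le2\prod_{j<t}\Big(2-\frac{r_j}{r_{j+1}}\Big)\le\frac{2r_t}{r_1}\le2\sqrt{1+\Lambda_t}. \tag{B.2}
$$
By Lemma B.1, $\xi=\Lambda_t/d$ satisfies $\xi\le2\log(3/\gamma)+\log(1+\xi)$. Since $\log(1+\xi)\le\xi/2+1/5$, we get $\Lambda_t\le5d\log(3/\gamma)$.

On a mistake,
$$
1-s_t^2\ge\frac{\phi_t^2}{1+\phi_t^2}\ge\frac1{13(1+E_{t-1})},
$$
so $(1+E)^2$ increases by at least $2/13$. The number of mistakes up to time $t$ is therefore at most $\frac{13}2(1+\Lambda_t)^2\le234\,d^2\log^2(3/\gamma)$. $\square$

For Remark 5.2, note that neither (B.2) nor the bound $\frac{13}2(1+\Lambda_t)^2$ uses the dimension. By Lemma 2.1, $\Sigma_t^{-1}=I+\sum_j\omega_jx_jx_j^\top$ with $\omega_j\ge0$. Then $\gamma^2\sum_j\omega_j\le W_t^2\le4(1+\Lambda_t)$, so $\Lambda_t\le G(4(1+\Lambda_t)/\gamma^2)$. Under the stated hypothesis this gives $\Lambda_t=O(\log^r(3/\gamma))$.

## Appendix C. Proofs of the Lower Bounds

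The adversary first makes $R$ large while keeping $m$ at a wide angle from $u$. It then forces mistakes forever within one plane. Throughout, $w$ is a fixed unit vector, $d\ge3$ and $\phi\le2$. Set
$$
k=d-2,\qquad \Lambda^*=k\log\Big(1+\frac{\phi^2}{1000k\gamma^2}\Big),\qquad R^*=\frac{(1+\sqrt{1+\phi^2})^2}{\phi}.
$$

### C.1. Increasing the Whitened Mean

Call scores $z_1,\ldots,z_n\in[0,\phi)$ *admissible* if they are all zero, or if $\phi\le1/10$ and the first eight are zero. The scores alone determine $p_t$, $\Lambda_t$ and $R_t$.

**Lemma C.1.** *Let $\gamma\le1/25$, and let $z_1,\ldots,z_n$ be admissible with $\Lambda_n\le\Lambda^*$. Then some examples with $w\cdot x_t\ge\gamma$ produce these scores, and lead to a state with*
$$
0\le\beta_n\le R_n/2,\qquad \|L_n\|\le1/(4\gamma).
$$

*Proof.* Put $g_t=e^{\Lambda_t/k}$ and $H_t=k(g_t-1)$. Then $H_t\le\phi^2/(1000\gamma^2)$, $H_t\le g_t\Lambda_t$ and $g_t\le1+H_t$.

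Since $p_j\le\phi^2\le4$, we have $p_j\le\frac52\log(1+p_j)$, and hence $p_jg_{j-1}\le\frac52k(g_j-g_{j-1})$. Also $a^2=(1-s^2)p/\phi^2\le1-s^2$, so the increment (2.4) is at least $(1+\phi^2)(1-s^2)\ge p$. Summing,
$$
\sum_{j\le t}p_jg_{j-1}\le\tfrac52H_t,\qquad R_t^2\ge\sum_{j\le t}p_j\ge\Lambda_t. \tag{C.1}
$$

We construct unit vectors $e_t$ with score $z_t$ such that
$$
y_t=2\gamma\sqrt{g_{t-1}},\qquad |L_{t-1}^\top e_t|\le2\sqrt{g_{t-1}}. \tag{C.2}
$$
Since $W\ge1$, (2.3) then gives margin at least $\gamma$. For $t=1$, any unit vector with $y_1=2\gamma$ works.

Suppose that (C.2) holds up to time $t$. Lemma 2.1 and (C.1) give
$$
\|L_t\|^2\le1+\sum_{j\le t}p_j|L_{j-1}^\top e_j|^2\le1+10H_t. \tag{C.3}
$$
By (2.5), the bound $a_j\le p_j/\phi$, and the Cauchy–Schwarz inequality,
$$
0\le\beta_t\le\frac{10\gamma}{\phi}\sum_{j\le t}p_j\sqrt{g_{j-1}}\le\frac{10\gamma}{\phi}R_t\sqrt{\tfrac52H_t}\le\frac{R_t}2. \tag{C.4}
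$$

We now construct the next direction. Drop the index $t$ from the state, and write $y=y_{t+1}$ and $z=z_{t+1}$. By (C.4), the Gram matrix of $u$ and $m/R$ has smallest eigenvalue at least $1/2$. So there is $e^\parallel\in\operatorname{span}(u,m)$ with
$$
u\cdot e^\parallel=y,\qquad m\cdot e^\parallel=z,\qquad |e^\parallel|^2\le8\gamma^2g+2z^2/R^2 .
$$
We have $8\gamma^2(1+10H)\le1/3$. If $z\ne0$, then also $R^2\ge8\phi^2$ and $\phi\le1/10$. These facts give $|e^\parallel|<1$. Together with (C.3) and $H\le gR^2$, they also give
$$
|L^\top e^\parallel|^2\le(1+10H)\Big(8\gamma^2g+\frac{2z^2}{R^2}\Big)\le\frac g3+\frac14+\frac g5\le g .
$$

The eigenvalues of $LL^\top$ are at least one and have product $g^{d-2}$. Hence at least three of them are at most $g$. The span of three corresponding eigenvectors contains a unit vector $e^\perp$ orthogonal to $u$ and $m$. The vector
$$
e_{t+1}=e^\parallel+\sqrt{1-|e^\parallel|^2}\;e^\perp
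$$
has the required score and satisfies (C.2). This completes the induction.

Finally, (C.3) gives $\gamma^2\|L_n\|^2\le\gamma^2+\phi^2/100\le1/16$. $\square$

### C.2. Forcing Mistakes Forever

**Lemma C.2.** *Suppose that a state $(L,m)$ has $W\ge1$, $R\ge R^*$ and $0\le\beta\le R/2$. Then there is an infinite continuation in which every example has score zero and satisfies $w\cdot x\ge1/(4\|L\|)$.*

*Proof.* Let $\Pi=\operatorname{span}(m,u)$. Choose an orthonormal basis $f_1=m/R$, $f_2$ of $\Pi$ in which $u$ has polar angle in $[\pi/3,\pi/2]$. In each round, take $e\in\Pi$ to be the current direction of $m$ rotated counterclockwise by $\pi/2$. The score is zero, and the update (2.2) preserves $\Pi$ and fixes $\Pi^\perp$.

At a later time the state has matrix $DL$, where $D$ is the product of the intervening stretches. For $v\in\Pi$, let $\theta$ be the angle from the current $m$ to $Dv$. One update replaces $\theta$ by
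$$
F(\theta)=\arg(\cos\theta+i\,s^{-1}\sin\theta)-\arctan(\phi/R),\qquad s^{-1}=\sqrt{1+\phi^2}.
$$
Here the argument is the continuous branch vanishing at $\theta=0$. The function $F$ is increasing, with $F(\theta-\pi)=F(\theta)-\pi$, $F(0)<0$ and $F(\pi/2)<\pi/2$. Moreover,
$$
F(\pi/4)\ge\pi/4\iff\frac\phi R\le\frac{s^{-1}-1}{s^{-1}+1}\iff R\ge R^* .
$$
Since $R$ only increases, the intervals $[\pi/4,\pi/2]$ and $[-3\pi/4,0]$ are invariant in every round.

Apply this to $v=f_1+f_2$ and $v=f_1$. The vector $\ell=D^\top e\in\Pi$ satisfies $\ell\cdot(f_1+f_2)>0$ and $\ell\cdot f_1\le0$. Its polar angle therefore lies in $[\pi/2,3\pi/4)$, within $5\pi/12$ of that of the initial $u$. The example is $x=L^\top\ell/|L^\top\ell|$. With $W$ and $u$ taken at the initial state,
$$
w\cdot x=\frac{W\,u\cdot\ell}{|L^\top\ell|}\ge\frac{\cos(5\pi/12)}{\|L\|}\ge\frac1{4\|L\|}. \qquad\square
$$

### C.3. Proof of the Lower Bounds in Theorem 3.1

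The first round is always a mistake. If $\gamma>1/25$, then $N\le625$, so $M\ge N/6000$.

Now let $\gamma\le1/25$. Concavity of the logarithm and $d/3\le k\le d$ give $\Lambda^*\ge\phi^2N/3000$. Apply Lemma C.1 with
$$
n=\big\lfloor\Lambda^*/\log(1+\phi^2)\big\rfloor\ge\lfloor N/3000\rfloor
$$
scores equal to zero. This gives $M\ge\max(1,n)\ge N/6000$.

If $\phi^4N\ge4\cdot10^5$, then $N\le\gamma^{-2}$ forces $\gamma\le1/25$. After the same $n$ rounds,
$$
\phi^2R_n^2=n\phi^4\ge\frac{\phi^4N}{3000}-16>(1+\sqrt5)^4\ge(\phi R^*)^2 .
$$
Lemma C.2 continues the sequence forever with margin $\gamma$. $\square$

### C.4. Proof of the Lower Bounds in Theorem 3.3

In this regime $\log(k/\phi^2)=o(\log(1/\gamma))$, so $\Lambda^*\sim2d\log(1/\gamma)$. Lemma C.1 with zero scores gives $M\ge\lfloor\Lambda^*/\phi^2\rfloor$. For $\kappa<4$ this matches the upper bound.

For $\kappa>4$, use eight zero scores, followed by copies of the score $z\in(0,\phi)$ for which $p=\phi^4$. Stop at the last $n$ with $\Lambda_n\le\Lambda^*$, so that $\Lambda_n\sim\Lambda^*$. In each round after the eighth, $a^2=\phi^2(1-s^2)$, and (2.4) gives
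$$
R'^2-R^2=2(1-s^2)=(2-o(1))\log(1+p).
$$
Hence $\phi^2R_n^2\to4\kappa>16$, whereas $\phi R^*\to4$. Lemmas C.1 and C.2 now give infinitely many mistakes. $\square$

### C.5. Proof of Proposition 3.4

A standard normal variable conditioned to be positive has mean $\sqrt{2/\pi}$ and variance $1-2/\pi$. These are the values of $a$ and $s^2$ in (2.1) for $z=0$ and $\phi^2=2/(\pi-2)$. Thus assumed density filtering agrees with CW at this confidence on every sequence of zero scores.

The sequences in Appendix C.3 have this form. Since $N$ increases with $d$ and tends to infinity as $\gamma\to0$, one margin $\gamma_0$ works for all $d\ge3$.

For this $\phi$ we have $(R^*/\phi)^2<17$, so seventeen zero scores give $R\ge R^*$. If $k\ge17$ and $\gamma=1/131$, then
$$
\Lambda^*\ge k\log(1+17\phi^2/k)\ge17\log(1+\phi^2).
$$
Lemmas C.1 and C.2 therefore apply with $n=17$. $\square$

## Appendix D. Proof of Cycling

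### D.1. Preliminaries

Let $d=3$, let $\phi>0$ be arbitrary, and fix a unit vector $w$. For $0\le y<1$, a unit vector $e$ with $u\cdot e=y$ and $m\cdot e=z$ exists if and only if
$$
(z-\beta y)^2\le(R^2-\beta^2)(1-y^2). \tag{D.1}
$$

**Lemma D.1.** *Let $\beta_\circ>0$ and $R_\circ^2>\beta_\circ^2+\phi^2$. There is $\delta>0$ such that every pair $(\beta,R)$ sufficiently close to $(\beta_\circ,R_\circ)$ is reached from the initial state by a finite sequence of examples whose whitened directions, computed in the final state, all satisfy $u\cdot e\ge\delta$.*

*Proof.* Prescribe the pairs $(y,z)$ in three stages: $n$ rounds with $(\varepsilon,0)$, then $j$ rounds with $(\eta,0)$, then one round with $(\varepsilon,z_\circ)$, where
$$
z_\circ=-\sqrt{(n+j+1)\phi^2-R_\circ^2}.
$$
By (2.4), the final value of $R$ is $R_\circ$.

First take $\varepsilon=0$. By (2.5), only the middle stage changes $\beta$, and the final value is
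$$
h(\eta)=\phi\sqrt{1+\phi^2}\;\eta\sum_{i=1}^j(1+\phi^2\eta^2)^{-i/2}.
$$
Here $h(0)=0$, and for $\eta>0$ the limit of $h(\eta)$ as $j\to\infty$ exceeds $2/\eta$. So we can fix $j$ and a compact interval $\mathcal I\subset(0,1/2]$ such that $h<\sqrt{R_\circ^2-\phi^2}$ on $\mathcal I$, and $h-\beta_\circ$ takes strictly opposite signs at its endpoints.

In the first round $m=0$, so (D.1) holds for every $\varepsilon$. For $\varepsilon=0$ and large $n$, it holds strictly in every later round, for all $\eta\in\mathcal I$. In the first stage this is because $\beta=0$. In the middle stage $\beta$ is bounded while $R^2\ge n\phi^2$. In the last round the condition reads $h(\eta)^2+\phi^2<R_\circ^2$.

Fix such an $n$. By compactness, these strict inequalities and the sign change persist for some fixed $\varepsilon>0$ and all nearby targets. The intermediate value theorem then supplies a suitable $\eta\in\mathcal I$.

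For a fixed example $x$, we have $u\cdot e=(w\cdot x)/(W\sqrt{x^\top\Sigma x})$. An update multiplies $W$ by at most $s^{-1}$ and does not increase $x^\top\Sigma x$. The final value of $u\cdot e$ is thus at least $\min(\varepsilon,\min\mathcal I)\prod_ts_t$, which is bounded below for nearby targets. $\square$

### D.2. Proof of Theorem 4.1

Let $f_0,f_1,f_2$ be the standard basis of $\mathbb R^3$, and write $m=(m_0,m_1,m_2)$. We use the orthogonal freedom in $(L,m)$ to keep $u=f_0$.

Consider an update with $e=yf_0+\bar yf_i$, where $i\in\{1,2\}$, $y\in(0,1)$ and $\bar y=\sqrt{1-y^2}$. It replaces $L$ by $VL$, where $V$ is the upper triangular factor in $V^\top V=I+pee^\top$. The entries of $V$ that differ from those of the identity are
$$
V_{00}=\rho:=\sqrt{1+py^2},\qquad V_{0i}=\frac{py\bar y}{\rho},\qquad V_{ii}=\frac1{s\rho}.
$$
By Lemma 2.1, $m'=V(m+ae)$. Only two coordinates of $m$ change, and by (2.5) they become
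$$
m_0'=\frac{m_0+(1+\phi^2)ay}{\rho},\qquad m_i'=\frac{m_i+a\bar y}{s\rho}. \tag{D.2}
$$

**Step 1 (A block of two mistakes).** For $\zeta\in[-\phi,0]$, take the scores $z_1=\zeta$ and $z_2=-\sqrt{2\phi^2-\zeta^2}$. Let $s_i,a_i,p_i$ be given by (2.1), and set
$$
\lambda=(s_1s_2)^{-1/3}>1,\qquad \rho_i=\frac1{\lambda s_i}.
$$
Then $\rho_1\rho_2=\lambda$, $\rho_2\ge\rho_1$ and $\rho_1^3=s_2/s_1^2$.

At $\zeta=-\phi$ we have $s_1=s_2=(1+\phi^2)^{-1}$, so $\rho_1>1$. At $\zeta=0$ we have $s_2<(1+\phi^2)^{-1}=s_1^2$, so $\rho_1<1$. Let $\zeta_*\in(-\phi,0)$ be the first point where $\rho_1=1$, and restrict $\zeta$ to $[-\phi,\zeta_*)$. There $1<\rho_i<s_i^{-1}$, so
$$
y_i=\sqrt{(\rho_i^2-1)/p_i}\in(0,1).
$$

With $b_i=(1+\phi^2)a_iy_i$, define
$$
m_0=\frac{b_1+\rho_1b_2}{\lambda-1},\qquad \hat m_0=\frac{m_0+b_1}{\rho_1},\qquad m_1=\frac{z_1-y_1m_0}{\bar y_1},\qquad m_2=\frac{z_2-y_2\hat m_0}{\bar y_2}.
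$$
Note that $m_0>0$, $m_1<0$ and $m_2<-\phi$.

Starting from this $m$, present $y_1f_0+\bar y_1f_1$ and then $y_2f_0+\bar y_2f_2$. By (D.2), the scores are $z_1,z_2<0$, and the zeroth coordinate passes through $\hat m_0$ and returns to $m_0$. Since $z_1^2+z_2^2=2\phi^2$, the norm of $m$ also returns to its initial value. A rotation about $f_0$, through some angle $\nu(\zeta)$, therefore restores $m$.

We call these two rounds, followed by this change of frame, a *block*. Multiplying the matrices shows that a block acts by
$$
(L,m)\mapsto(\lambda TL,m),\qquad T=\begin{pmatrix}1&\tau_1&\tau_2\\0&\cos\nu&-\sin\nu\\0&\sin\nu&\cos\nu\end{pmatrix},\qquad \tau_1,\tau_2>0. \tag{D.3}
$$
All these quantities are real analytic in $\zeta$, including at $-\phi$.

**Step 2 (A block of finite order).** At $\zeta=-\phi$ the two rounds have the same parameters, so $\hat m_0=m_0$. Each round preserves $R$, and hence $m_i'=\pm m_i$. Using $p=\phi a(1+\phi^2)$, we find
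$$
ym_0=\frac{(1+\phi^2)ay^2}{\rho-1}=\frac{\rho+1}{\phi}.
$$
Since $a=\phi+\phi s$ and $\phi s<1/\phi$, it follows that $\bar y(m_i+a\bar y)=-\phi-ym_0+a\bar y^2<0$. So $m_i'<0$, which means $m_i'=m_i$. We may thus take $\nu(-\phi)=0$.

As $\zeta\uparrow\zeta_*$, we have $y_1\to0$ while $m_0$ stays bounded. Hence $m_1\to\zeta_*<0$, whereas $m_1'\to\phi>0$ by (D.2). So $\nu$ is not constant.

By analyticity, there are values of $\zeta$ arbitrarily close to $-\phi$ for which $\nu/(2\pi)$ is rational and not an integer. For these values the rotation in (D.3) has no eigenvalue equal to one. Then $T$ is similar to the direct sum of $1$ and that rotation, so $T^q=I$ for some $q\ge1$.

**Step 3 (Making the earlier examples passive).** We have $m_0>0$ and $|m|^2>m_0^2+\phi^2$. For all $\zeta$ near $-\phi$, Lemma D.1 gives a prefix that reaches $\beta=m_0$ and $R=|m|$, with a constant $\delta$ independent of $\zeta$. After an orthogonal change of frame, this is the starting state of a block. Append $J$ blocks. We claim that, for suitable $J$ and all $\zeta$ close enough to $-\phi$, every example presented so far is passive in the resulting state.

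An example $x$ is passive exactly when $v=L^{-\top}x$ lies in the convex cone
$$
\mathcal C=\{v:m\cdot v\ge\phi|v|\}.
$$
At $\zeta=-\phi$, a block maps $v$, up to a positive factor, to
$$
T^{-\top}v=v+v_0\sigma,\qquad \sigma=-(0,\tau_1,\tau_2).
$$
Here $m_1=m_2<-\phi$, so $m\cdot\sigma>\phi(\tau_1+\tau_2)\ge\phi|\sigma|$. Thus $\sigma$ is interior to $\mathcal C$. We can therefore fix $J$ so that $J$ blocks send every unit vector with $v_0\ge\delta$ into the interior of $\mathcal C$. By compactness this remains true for nearby $\zeta$, which covers the prefix.

For every $\zeta$, both examples of a block are passive at the end of that block. The second has score exactly $\phi$. The first has score $\phi$ after its own round, when its whitened vector lies in $\operatorname{span}(f_0,f_1)$ and has positive zeroth coordinate. This vector has positive inner product with $y_2f_0+\bar y_2f_2$. So the second round increases $\mu\cdot x$ for the first example and does not increase $x^\top\Sigma x$.

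At $\zeta=-\phi$, each later block adds a positive multiple of $\sigma$ to these vectors, which moves them into the interior of $\mathcal C$. Only finitely many examples are involved, so they remain interior for nearby $\zeta$. This proves the claim.

**Step 4 (The training list).** Choose $\zeta$ so that the claim holds and $T^q=I$. Let the list consist of the prefix, the $J$ blocks, and $q$ further blocks. Every example has $y>0$, so $w$ separates the list strictly by (2.3).

Let $(L,m)$ be the state after the prefix and the first $J$ blocks. By (D.3), the first pass ends in the state $(\lambda^qL,m)$. Multiplying $L$ by a positive scalar changes no whitened direction and no score. In the next pass, the prefix and the first $J$ blocks are therefore passive. The last $2q$ examples then reproduce their strictly negative scores, and the pass ends in $(\lambda^{2q}L,m)$. By induction, the same happens in every pass. $\square$
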